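# Exact Bayes Recovery for Instance-Dependent Partial Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial label learning (PLL), each training instance comes with a set of candidate labels that hides the correct one. For instance-dependent candidates, Xu et al. (2023) bound the disagreement between progressive purification and the Bayes classifier by a constant $c^\star\epsilon$. They assume infinite data, a reliable initial region, a bound on the flipping probabilities and an accuracy condition on the learner. We first find the exact parameter range in which the initial region and the flipping bound can both be dropped. We then remove the condition on the learner. Suppose the logits are affine and the unknown annotator is indifferent to the names of the labels. For any number of classes other than four, we prove that the Bayes classifier is identifiable if and only if the least probable label is sometimes left out. Finally, given the feature density, a progressive method attains the optimal rate $\sqrt{d/n}$. The results cover the standard instance-dependent benchmark process, in which the correct label and the runner-up always appear together.

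## 1 Introduction

Annotators often find it easier to shortlist labels than to choose one, and PLL studies how to learn from such shortlists (Cour et al., 2011). The wrong labels on a shortlist tend to be plausible for the instance. This observation led to instance-dependent PLL (Xu et al., 2021).

Xu et al. (2023) proposed POP, which alternates between training a model and deleting candidates. Their main theorem states that the final classifier agrees with the Bayes classifier with probability at least $1-c^\star\epsilon$. Here $\epsilon$ comes from an assumed accuracy condition on the learner. That condition is not established for any learner, and the error does not decrease with more data.

The theorem also excludes the generation process used in their experiments. With the exact posterior $\eta$ in place of a network's estimate, this process includes a wrong label $j$ with probability $\eta_j(x)/\eta_o(x)$, where $o$ is the runner-up. We call it the *benchmark process*. The runner-up is then always a candidate, so repeated annotation of one instance can never reveal its label.

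Our contributions are as follows.

- We halve the error bound of Xu et al. while dropping the initial region, the flipping bound and the lower bound on the margin density. The parameter range we obtain is sharp (Theorem 1).
- With no condition on the learner, we characterize exact recovery for affine logits and *label-blind* annotators. The annotator need not be known, monotone, continuous or independent across labels (Theorem 2).
- We propose PROSY (PROgressive SYmmetrization). It converges at rate $\sqrt{d/n}$ in logarithmically many rounds, for label-blind annotators with any finite flipping bound and for the benchmark process (Theorems 3 and 4).

Theorem 1 stays within the framework of Xu et al. Theorems 2–4 exchange their assumption on the learner for two structural assumptions on the data, and Section 4 shows that neither can simply be deleted.

## 2 Related Work

Most consistency results in PLL require the correct label to stand out at each instance. Examples are the small ambiguity degree (Cour et al., 2011; Liu & Dietterich, 2014) and non-ambiguity (Cabannes et al., 2020). The most general result of this kind that we know is due to Errandonea et al. (2026). They prove consistency when the most frequent candidates are exactly the Bayes labels, and show that no algorithm is consistent on a strictly larger family. The benchmark process violates their condition at almost every instance. We cover it by restricting the posterior.

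Progressive methods use the level-set argument of Zhang et al. (2021), which Xu et al. (2023) adapted to PLL. The second phase of Theorem 1 is that argument, with progress measured in probability mass. Later guarantees for pseudo-labels still assume uniformly accurate models (Qiao et al., 2024). For Gaussian features, robust multiclass learners have error bounds that grow with the corruption rate (Diakonikolas et al., 2026), and general partial labels face statistical query lower bounds (Diakonikolas et al., 2025).

In econometrics, index models with unknown links are identified through strict rank ordering (Manski, 1975) or invertibility (Ahn et al., 2018). We assume neither. Our estimator borrows symmetrization around a current estimate (Powell, 1986), inverse density weighting (Ruud, 1986) and recovery from first moments (Chow, 1961). The invariant-cone step of our identification proof follows ideas from the theory of linear groups (see Benoist, 2000).

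## 3 Proposed Method

### 3.1 Preliminaries

Let $X\in\mathbb R^d$ and let the labels be $1,\dots,c$. Write $\eta(x)$ for the posterior, $h^\star(x)$ for its largest coordinate, and $u(x)$ for the gap between its two largest values. Put $L(v)=\{u\ge v\}$ and $\mu(v)=\mathbb P(X\in L(v))$. The set $L(v)$ is *pure* for a scoring function $f$ if $\arg\max f=h^\star$ almost everywhere on it.

As in the analysis of Xu et al., the correct label is $h^\star(x)$ and always belongs to the candidate set $S$. Let $q(x)=\mathbb E[\mathbf 1_S\mid X=x]$. For $j\ne h^\star(x)$, $q_j(x)$ is the flipping probability.

A *purification* replaces $S$ by a nonempty, possibly random, subset $S'$. A learner maps the law of $(X,S')$ to a function $f$ with values in the simplex. The hypotheses of Xu et al. are the following.

- **(L)** There are $\alpha,\epsilon\in(0,1)$ such that, for every purification and almost every $x$,
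$$\|f(x)-\eta(x)\|_\infty\le\alpha\,\mathbb P\big(S'\ne\{h^\star(X)\}\mid u(X)\ge u(x)\big)+\epsilon/6 .$$
- **(M)** The density of $u(X)$ on $[0,1]$ lies between $c_\star>0$ and $c^\star$.
- **(F)** $q_j(x)\le t\,\eta_j(x)$ for $j\ne h^\star(x)$.
- **(I)** An initial model is pure on $L(e_0)$, where $e_0\ge\frac{(1+t)\alpha+\epsilon/6}{1+\alpha}$.

Their description of (L) also conditions on $j\in S'$, whereas the calculation in their Appendix A.1 divides only by the mass of the level set. We follow the calculation and pool the errors of all labels, which weakens the assumption. Our Appendix A.5 shows that, with the extra conditioning, no purification procedure can guarantee their conclusion.

### 3.2 Overview

We first show that (L) yields an accurate classifier even when every candidate set contains all labels. A guarantee that draws its information from the annotations must therefore avoid (L).

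We use symmetry in its place. If the annotator ignores label names, reflecting the logits in the boundary between two labels swaps their inclusion probabilities. Two competing explanations of the data give two families of reflections. Composing them produces invariances of $q$, which we show to be incompatible with $h^\star\in S$. The same symmetry gives moment equations that hold for every such annotator, and PROSY solves them round by round.

### 3.3 Purification without an Initial Region

Train once on the original sets. In a *soft round*, replace each original $S$ by one label drawn from $f(x)$ restricted to $S$ (any candidate if $f$ vanishes on $S$), and retrain. In a *hard round*, use the highest-scoring label of $S$ instead. Unlike in POP, deletions are not permanent.

**Theorem 1.** *Assume (L), that $u(X)$ has density at most $c^\star$, and that $\mu(v)>0$ for all $v<1$. Suppose $b:=1-\alpha-\epsilon/3>0$. Run more than $\frac{\log(4/b)}{1-\alpha}$ soft rounds, followed by more than $(1+\frac{12\alpha}{\epsilon})\log\frac1{\mu(1-b/4)}$ hard rounds. Then, for arbitrary candidate sets containing $h^\star$,*
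$$\mathbb P\big(\arg\max f(X)=h^\star(X)\big)\ge1-c^\star\epsilon/2 .$$
*If $b\le0$, then under (L) and (M) every procedure has worst-case expected disagreement at least $1/2$.*

The proof is in Appendix A.1. The round bound of Xu et al. is defined only when $e_0<1/c$, and this forces $b>0$. Theorem 1 thus covers their whole parameter range without (F), (I) or $c_\star$.

### 3.4 Exact Recovery

From now on (L), (M) and (I) are not assumed. Let $V=\{y\in\mathbb R^c:\sum_jy_j=0\}$ and $m=c-1$. The symmetric group $\mathfrak S$ acts by permuting coordinates. Write $\eta=\operatorname{softmax}(z)$ with $z(x)\in V$.

**Definition.** A measurable map $Q:V\to[0,1]^c$ is *equivariant* if $Q(\sigma y)=\sigma Q(y)$ almost everywhere for every $\sigma\in\mathfrak S$. The annotator is *label-blind* if $q=Q\circ z$ for an equivariant $Q$.

Uniform flipping, top-$k$ lists, posterior thresholding and the benchmark process are all label-blind. Let $\mathcal M$ be the class of models in which $X$ has a positive density, $z$ is an affine map onto $V$, the annotator is label-blind, and $h^\star(X)\in S$.

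For an affine map $\theta(x)=Ux+a$ into $V$, put $\|\theta\|^2=\|U\|_F^2+|a|^2$. Let $\Theta_\kappa$ consist of the maps with $\|\theta\|=1$ whose $m$-th singular value is at least $1/\kappa$. We write $z=\Lambda\theta_\star$ with $\Lambda>0$ and $\|\theta_\star\|=1$.

**Theorem 2.** *Let $c\ne4$. For a model in $\mathcal M$, the following are equivalent.*

1. *The least probable label is absent from $S$ with positive probability.*
2. *Every model in $\mathcal M$ with the same law of $(X,S)$ has the same Bayes classifier.*

*For each $\kappa$ there is an estimator, using only the sample, that converges in probability to $\theta_\star$ for every such model with $\theta_\star\in\Theta_\kappa$. For $c=4$, statement 1 does not imply statement 2.*

The proof is in Appendix A.2. In particular, unordered top-two lists determine the Bayes classifier when $c=3$ or $c\ge5$, even if the learner does not know how the lists were produced.

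### 3.5 The PROSY Approach

We now give rates, for every $c\ge2$. Fix $1\le k<c$, and let $T(y)\in\{0,1\}^c$ mark the $k$ largest coordinates of $y$. Let $\gamma$ be the standard Gaussian density, $p$ the density of $X$, and $B$ the centered ball of radius $\rho\sqrt d$. The positive constants $\tau,\rho,\bar e,c_1,C$ depend only on $c$ and $\kappa$, and $C$ may change from line to line.

- **(A)** $\theta_\star\in\Theta_\kappa$, and an equivariant $Q$ satisfies $\|(Q-T)\circ\theta_\star\|_{L^2(\gamma)}\le\tau$.
- **(B)** We are given $l\ge1$ and a function $\hat p$ with $\hat p\ge\max(\gamma/l,\,p/2)$ on $B$.

Section 4 verifies (A) under (F) and for the benchmark process. Define
$$\zeta=\big\|\mathbf 1_B\,\big(pq/\hat p-Q\circ\theta_\star\big)\big\|_{L^2(\gamma)},\qquad \omega(n,\delta)=\sqrt{l\,d\log(2/\delta)/n}.$$
The quantity $\zeta$ measures both departure from label-blindness and error in the density. It is zero when $q=Q\circ\theta_\star$ and $\hat p=p$.

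Let $\mathcal A$ be the space of affine maps $\Delta:V\to V$, and write $\bar\Delta$ for the linear part. Put $\Pi\Delta=\Delta-\frac{\operatorname{tr}\bar\Delta}{m}\mathrm{Id}$. Appendix A.3 constructs a smooth, compactly supported kernel $\Phi:V\to\operatorname{Lin}(\mathbb R^c,\mathcal A)$ that depends only on $c$ and $k$. Its moments
$$M_Q(\Delta)=\int_V\Phi(y)\,Q(y+\Delta(y))\,dy$$
satisfy
$$M_Q(0)=0\ \text{ for every equivariant }Q,\qquad DM_T(0)=\Pi. \tag{1}$$

Given a current map $\theta(x)=Ux+a$, let $P$ be the orthogonal projection onto $\ker U$. Let $\nu$ be the standard Gaussian density on $\ker U$ conditioned on $|g|^2\le4d$, and let $sI$ be its covariance. If $d=m$, take $\nu=s=1$. Define
$$w(x)=\frac{\det_V(UU^\top)^{1/2}\,\nu(Px)}{\hat p(x)},\qquad \mathcal L_g\Delta=\Delta\circ\theta+s^{-1}\langle g,\cdot\rangle\,\Delta(0).$$
One round on $n$ fresh examples computes
$$\tilde\theta=\theta+\frac1n\sum_{i=1}^n w(x_i)\,\mathcal L_{Px_i}\big(\Phi(\theta(x_i))\mathbf 1_{S_i}\big),\qquad\theta^+=\tilde\theta/\|\tilde\theta\|, \tag{2}$$
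where terms with $x_i\notin B$ are zero.

**Theorem 3.** *Assume (A) and (B). If $\|\theta\|=1$ and $\|\theta-\theta_\star\|\le\bar e$, then with probability at least $1-\delta$,*
$$\|\theta^+-\theta_\star\|\le\tfrac14\|\theta-\theta_\star\|+C\big(\omega(n,\delta)+\zeta\big).$$

The proof is in Appendix A.3. The starting point comes from a convex warm-up. Let $F(\theta)$ be the expectation under $\gamma$ of the sum of the $k$ largest coordinates of $\theta(X)$, and solve
$$\max_{F(\theta)\le1}\ \hat J(\theta),\qquad \hat J(\theta)=\frac1n\sum_{i=1}^n\mathbf 1_B(x_i)\frac{\gamma(x_i)}{\hat p(x_i)}\langle\theta(x_i),\mathbf 1_{S_i}\rangle . \tag{3}$$

**Algorithm 1 (PROSY).**

1. Let $R$ be the largest integer with $2^R\omega(n,\delta)\le c_1$. Form disjoint batches of sizes $n_r=\lfloor n2^{r-R-1}\rfloor$ for $0\le r\le R$.
2. Solve (3) on batch $0$ and normalize the solution.
3. For $r=1,\dots,R$, apply (2) on batch $r$.
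4. Output the last map $\hat\theta$ and the classifier $\hat h=\arg\max\hat\theta$.

If $R<0$ or a step is undefined, output any map of norm one.

**Theorem 4.** *Assume (A) and (B). PROSY uses $O(\log n)$ rounds, and with probability at least $1-\delta$,*
$$\|\hat\theta-\theta_\star\|\le C\left(\sqrt{\frac{l\,d\log(2/\delta)}{n}}+\zeta\right).$$

The proof is in Appendix A.4.

## 4 Further Analysis

**When the assumptions hold.** Take a label-blind annotator and write $q=Q\circ\theta_\star$. Let $g_k$ be the gap between the $k$-th and $(k+1)$-th largest coordinates of $\theta_\star(x)$.

- Under (F), with $k=1$, we have $|q-T\circ\theta_\star|_1\le tc\,e^{-\Lambda g_1}$.
- For the benchmark process, with $k=2$ and $c\ge3$, we have $|q-T\circ\theta_\star|_1\le c\,e^{-\Lambda g_2}$. Put $t=1$ in this case.

Under $\gamma$, every difference of two coordinates has bounded density, so $\gamma(g_k\le v)\le Cv$. Integrating gives
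$$\|q-T\circ\theta_\star\|_{L^2(\gamma)}^2\le C\log(2+t)/\Lambda .$$
Hence (A) holds once $\Lambda\ge C\log(2+t)$. If the correct label is instead sampled from $\eta(x)$, the first bound holds with $t+2$ in place of $t$, so Theorem 4 covers that convention too.

For standard Gaussian features, $l=1$. For any positive continuous density and any $t$, dividing the features by a large constant makes $\Lambda$ large, keeps $\kappa$ bounded and leaves $l$ finite. The rate $n^{-1/2}$ therefore holds for every such known density, although $l$ can be exponential in $d$. An independent density estimate satisfying (B) gives $\zeta\le\sqrt c\,\sup_B|p/\hat p-1|$.

**Classification error.** Let $e=\|\hat\theta-\theta_\star\|$. If $\hat h(x)=j$ differs from $i=h^\star(x)$, then
$$u(x)\le\eta_i-\eta_j\le z_i-z_j\le\sqrt2\,\Lambda\,|\hat\theta(x)-\theta_\star(x)| .$$
Suppose the margin density is at most $c^\star$ and the projections of $X$ on unit vectors have uniformly subexponential tails. Truncating the last factor gives
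$$\mathbb P(\hat h\ne h^\star)=O\big((1+c^\star\Lambda)\,e\log(4/e)\big).$$
When $\zeta=0$, the constant $c^\star\epsilon$ is thus replaced by $\tilde O(\sqrt{ld/n})$.

**Proposition 5.** *Let $c=2$ and assume (F).*

1. *If $t>2$, the Bayes classifier can be unidentifiable when either label-blindness or affinity of the logits is dropped.*
2. *If $t\ge4$, $d\ge2$ and $n\ge ld/\Lambda^2$, there is a known density $p\ge\gamma/l$ for which every estimator has worst-case error $\mathbb E\|\hat\theta-\theta_\star\|^2=\Omega\big(ld/(\Lambda^2n)\big)$ over label-blind models with $\theta_\star\in\Theta_1$.*

The proof is in Appendix A.5. For fixed $\Lambda$, Theorem 4 is therefore optimal in $l$, $d$ and $n$.

## 5 Conclusion

We determined when the guarantee for progressive purification needs no initial region and no flipping bound. We then replaced its condition on the learner by a symmetry of the annotator. This gave a characterization of exact recovery and optimal rates, including cases where every instance is ambiguous. The latter results require affine logits, the rates require a density or an estimate of it, and the dependence on $c$ and $\kappa$ is not explicit. We have not evaluated PROSY experimentally.

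## References

- Ahn, Ichimura, Powell, Ruud (2018). Simple estimators for invertible index models. *JBES*.
- Benoist (2000). Automorphismes des cônes convexes. *Invent. Math.*
- Cabannes, Rudi, Bach (2020). Structured prediction with partial labelling through the infimum loss. *ICML*.
- Chow (1961). On the characterization of threshold functions. *SWCT*.
- Cour, Sapp, Taskar (2011). Learning from partial labels. *JMLR*.
- Diakonikolas, Iakovidis, Kane, Zarifis (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.
- Diakonikolas, Iakovidis, Ma (2026). Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428.
- Errandonea, Mazuelas, Lozano, Dasgupta (2026). Learnability with partial labels and adaptive nearest neighbors. *AISTATS*.
- Fulton, Harris (1991). *Representation Theory: A First Course*.
- Humphreys (1990). *Reflection Groups and Coxeter Groups*.
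- Liu, Dietterich (2014). Learnability of the superset label learning problem. *ICML*.
- Manski (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics*.
- Powell (1986). Symmetrically trimmed least squares estimation for Tobit models. *Econometrica*.
- Qiao, Xu, Hu, Geng (2024). Reduction-based pseudo-label generation for instance-dependent partial label learning. arXiv:2410.20797.
- Ruud (1986). Consistent estimation of limited dependent variable models despite misspecification of distribution. *J. Econometrics*.
- Smale, Zhou (2007). Learning theory estimates via integral operators and their approximations. *Constr. Approx.*
- Stone (1977). Consistent nonparametric regression. *Ann. Statist.*
- Tsybakov (2009). *Introduction to Nonparametric Estimation*.
- Xu, Qiao, Geng, Zhang (2021). Instance-dependent partial label learning. *NeurIPS*.
- Xu, Liu, Lv, Qiao, Geng (2023). Progressive purification for instance-dependent partial label learning. *ICML*. arXiv:2206.00830.
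- Zhang, Zheng, Wu, Goswami, Chen (2021). Learning with feature-dependent label noise: a progressive approach. *ICLR*.

## A Appendix

### A.1 Proof of Theorem 1

**Soft rounds.** Let $v_0=1-b/4$. Let $a_r$ be the essential supremum of $1-f_{h^\star}$ on $L(v_0)$ after $r$ soft rounds. Since $h^\star\in S$, the sampled label is wrong with probability at most $1-f_{h^\star}(x)$. Since $\eta_{h^\star}\ge u$, (L) gives
$$a_{r+1}\le b/4+\epsilon/6+\alpha a_r .$$
The fixed point of this recursion is $\frac12-\frac b{4(1-\alpha)}$, so $a_r\le\frac12-\frac b4+\alpha^r$. After the stated number of rounds $a_r<1/2$, and $L(v_0)$ is pure.

**Hard rounds.** Suppose $L(v)$ is pure and $v\ge\epsilon/2$. Let $v'$ be the smallest number in $[\epsilon/2,v]$ with
$$\mu(v')\le\Big(1+\frac\epsilon{12\alpha}\Big)\mu(v).$$
For $u(x)\ge v'$, the probability in (L) is at most $1-\mu(v)/\mu(v')<\epsilon/(12\alpha)$. The new model thus has error below $\epsilon/4$ on $L(v')$, so $L(v')$ is pure.

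Since $\mu$ is continuous, either $v'=\epsilon/2$ or equality holds in the display. As $\mu\le1$ and $\log(1+x)\ge x/(1+x)$, equality cannot hold in all the stated rounds. Hence $L(\epsilon/2)$ becomes and remains pure. Its complement has mass at most $c^\star\epsilon/2$.

**Sharpness.** Take $c=2$, $S=\{1,2\}$ and a uniform margin. Consider a posterior $\eta$ and its swap $\eta'$. For any purification, their two probabilities in (L) sum to at least $1$. The two tolerances therefore sum to at least $\alpha+\epsilon/3\ge1\ge\|\eta-\eta'\|_\infty$. A single learner can satisfy (L) for both by returning a point between $\eta(x)$ and $\eta'(x)$. The two problems are then indistinguishable and have opposite Bayes classifiers. ∎

### A.2 Proof of Theorem 2

If statement 1 fails, the logits $-z$ and the map $Q(-\,\cdot)$ give another model in $\mathcal M$ with the same data. So statement 2 fails.

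Now assume statement 1. Identities between functions are understood almost everywhere. We use three standard facts.

- $V$ is absolutely irreducible under $\mathfrak S$. For $c\ge3$, $\wedge^2V$ is irreducible under $\mathfrak S$, and $V$ is irreducible over $\mathbb R$ under the alternating group $\mathfrak A$ (Fulton & Harris, 1991).
- Clifford's theorem: the restriction of a finite-dimensional irreducible representation to a normal subgroup is semisimple, and the full group permutes its isotypic components.
- In a finite irreducible real reflection group of rank at least $3$, a product of two reflections has order at most $5$. This follows from the classification (Humphreys, 1990).

**Step 0: a symmetry group.** Let $\Gamma_j\subset V$ be the open cone where coordinate $j$ is strictly largest, so that $Q_j=1$ on $\Gamma_j$. By equivariance and statement 1, no $Q_j$ is identically $1$. The functions $Q_j$ are also pairwise distinct. Otherwise equivariance would make them all equal, and hence identically $1$.

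Next, $Q$ has no nonzero period. The periods form an $\mathfrak S$-invariant group. If this group were nonzero, it would contain a full lattice and hence some $v\in\Gamma_1$. Then $Q_1(y)=Q_1(y+nv)=1$ for large $n$, a contradiction.

Let $(z',Q')$ be a second model with $Q'\circ z'=Q\circ z$. A direction that leaves $z'$ unchanged must leave $z$ unchanged, since otherwise it gives a period of $Q$. Both maps are onto $V$, so $z=A\circ z'$ for an affine bijection $A$, and $Q'=Q\circ A$. The maps $\sigma'=A\sigma A^{-1}$ then satisfy $Q\circ\sigma'=\sigma Q$.

Let $G$ be the group generated by all $\sigma$ and $\sigma'$. Since the $Q_j$ are distinct, the identity $Q\circ g=\pi(g)Q$ defines a homomorphism $\pi:G\to\mathfrak S$, with $\pi(\sigma)=\pi(\sigma')=\sigma$. Its kernel $N$ has finite index and leaves $Q$ invariant. Bars denote linear parts, all of which have determinant $\pm1$.

**Step 1: $\bar G$ is bounded.** This is clear for $c=2$. Let $c\ge3$ and suppose that $\bar G$ is unbounded.

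*A rank-one limit.* A transposition is $I-aa^\top$ for a root $a=\mathbf e_i-\mathbf e_j$. Its conjugate by $\bar g$ is $I-(\bar ga)(\bar g^{-\top}a)^\top$. Suppose that $|\bar ga|\,|\bar g^{-\top}a|\le M$ for all $g$ and $a$. For nonorthogonal roots $a,b$ we have $|\bar ga|\,|\bar g^{-\top}b|\ge1$, so $|\bar gb|\le M|\bar ga|$. The nonorthogonality graph of the roots is connected, so all the lengths $|\bar ga|$ are comparable. Then $\|\bar g\|\,\|\bar g^{-1}\|$ is bounded. Since the determinants are $\pm1$, this bounds $\bar G$, a contradiction.

Hence $G$ contains reflections $r_n(y)=y-\ell_n(y)v_n$, with $|v_n|=1$ and $\ell_n$ affine, whose linear parts are unbounded. Put $g_n=r_n\pi(r_n)^{-1}\in N$. Along a subsequence, for suitable $\lambda_n,\lambda_n'\to\infty$,
$$g_n(y)/\lambda_n\to\ell(y)\,v,\qquad\bar g_n/\lambda_n'\to v\varphi^\top . \tag{4}$$
Here $v,\varphi\ne0$, and $\ell$ is a nonzero affine function.

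*Every finite-index normal subgroup $H$ of $\bar G$ is irreducible.* There are at most $c-1$ isotypic components under $H$. Because $c\ne4$, the group $\mathfrak A$ acts trivially on every $\mathfrak S$-set with fewer than $c$ elements. As $\mathfrak A$ is irreducible, there is only one component, say $V\cong E^{\oplus r}$. Every element of the linear span of $H$ then has rank divisible by $r$. Infinitely many $\bar g_n$ lie in one coset of $H$, so by (4) this span contains a map of rank one. Thus $r=1$.

*Some vector in $\bar Gv$ has distinct coordinates.* Otherwise the orbit lies in a finite union of proper subspaces. Such unions are closed under intersection and satisfy the descending chain condition, so there is a smallest one. The group $\bar G$ permutes its maximal subspaces. The kernel of this action is a reducible normal subgroup of finite index, which we have just excluded.

After conjugating the $g_n$, we may therefore assume that $v$ has distinct coordinates. After changing the signs of $v,\ell,\varphi$ if necessary, $\ell$ is positive somewhere. Let $v\in\Gamma_j$. If $\ell(y)>0$, then $g_n(y)\in\Gamma_j$ for large $n$, so $Q_j(y)=1$. The set $Z=\{Q_j<1\}$ thus lies in $\{\ell\le0\}$. It has positive measure, so $\ell$ is not constant. It is $N$-invariant, so by (4) it is not essentially bounded.

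*An invariant cone.* Let $K$ be the convex cone of vectors $w$ for which $\langle w,\cdot\rangle$ is essentially bounded above on $Z$. We have shown that $K\ne\{0\}$ and $K\ne V$, so its closure is not $V$ either. The cone is invariant under the irreducible group $\bar N^\top$. Its closure therefore contains no line.

Let $K_0$ be the closed convex cone generated by $\bar N^\top\varphi$. Any nonzero closed convex $\bar N^\top$-invariant cone spans $V$, so it contains some $w$ with $\langle w,v\rangle\ne0$. By (4) it contains $\langle w,v\rangle\varphi$, and hence $K_0$ or $-K_0$. Applied to the closure of $K$, this shows that $K_0$ contains no line.

For $\sigma\in\mathfrak S$, the cone $\sigma K_0$ is invariant because $N$ is normal. So it contains $K_0$ or $-K_0$, with equality since $\sigma$ has finite order. The resulting sign is a homomorphism, so $\mathfrak A$ preserves $K_0$. Then $\sum_{\sigma\in\mathfrak A}\sigma\varphi$ is a nonzero vector fixed by $\mathfrak A$. This contradicts irreducibility and completes Step 1.

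**Step 2: $G$ is finite.** The bounded group $\bar G$ preserves an inner product. Since it contains $\mathfrak S$, this is a multiple of the standard one. Also $G$ contains no nonzero translation, since a power of it would be a period of $Q$. Hence $G\cong\bar G\subset O(V)$.

Suppose $G$ is infinite. The Lie algebra of the closure of $\bar G$ is then a nonzero $\mathfrak S$-submodule of $\wedge^2V$. So the closures of $\bar G$ and of its finite-index subgroup $\bar N$ contain $SO(V)$, and $m\ge2$.

If $G$ is bounded, it fixes a point. This point is $0$, the only point fixed by $\mathfrak S$. By continuity of rotations in $L^1_{\rm loc}$, $Q$ is radial. Then $\sigma Q=Q$ for all $\sigma$, contradicting Step 0.

If $G$ is unbounded, choose $g_n\in N$ with $|g_n(0)|\to\infty$ and $g_n(0)/|g_n(0)|\to v$. After conjugation we may assume $v\in\Gamma_1$. For every $y$, $g_n(y)$ eventually lies in $\Gamma_1$. So $Q_1\equiv1$, again contradicting Step 0.

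Thus $G$ is a finite irreducible reflection group fixing $0$.

**Step 3: $\sigma'=\sigma$ for all $\sigma$.** For $c=2$ this is immediate.

Let $c\ge5$, and let $\beta$ be a root of the reflection $(12)'$ with $|\beta|^2=2$. For $i\ge3$, the orders of $(12)'(1i)$ and $(12)'(2i)$ are multiples of $3$, as their images under $\pi$ have order $3$. They are at most $5$, so they equal $3$. This gives
$$|\beta_1-\beta_i|=|\beta_2-\beta_i|=1 .$$
If $\beta_i\ne\beta_j$ for some $i,j\ge3$, their difference is $\pm2$. Then $\beta=\pm(\mathbf e_i-\mathbf e_j)$ by Cauchy–Schwarz, contradicting $\pi((12)')=(12)$. So $\beta_3=\dots=\beta_c$. If also $\beta_1=\beta_2$, then $|\beta|^2=2-4/c$, which is false. Hence $\beta=\pm(\mathbf e_1-\mathbf e_2)$. The same argument applies to every transposition.

Let $c=3$. Then $G$ is dihedral and $G/N\cong\mathfrak S$, so $N$ consists of rotations. If $|N|\ge3$, the images of the $120^\circ$ sector $\Gamma_1$ cover the plane up to a null set, and $Q_1\equiv1$. So $N\subset\{\pm I\}$, and either $\sigma'=\sigma$ for all $\sigma$ or $\sigma'=\operatorname{sgn}(\sigma)\sigma$ for all $\sigma$. In the second case let $O$ be a quarter turn. Then $O^{-1}A$ commutes with $\mathfrak S$ and is a scalar. It follows that $Q_1=1$ on $\pm\Gamma_1$ and on $\pm A\Gamma_1=\pm O\Gamma_1$. These sectors cover the plane, which is again impossible.

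So $A$ commutes with $\mathfrak S$, and $A=\lambda\,\mathrm{Id}$. If $\lambda<0$, the second model puts the least probable label of the first in $S$ almost surely. Hence $\lambda>0$, which proves statement 2.

**Consistency.** Let $\hat q_n$ be a $[0,1]^c$-valued regression estimate with $\mathbb E\int|\hat q_n-q|\,d\mathbb P_X\to0$ for every distribution (Stone, 1977). Since $\gamma\ll\mathbb P_X$, it also converges in $L^1(\gamma)$. Choose $(\theta_n,Q_n)$ to minimize $\|\hat q_n-Q\circ\theta\|_{L^1(\gamma)}$ within $1/n$, over $\theta\in\Theta_\kappa$ and equivariant $Q$ with $Q_j=1$ on $\Gamma_j$. Then $Q_n\circ\theta_n\to q$ in probability.

Consider any deterministic sequence with $Q_n\circ\theta_n\to q$. Along a subsequence, $\theta_n\to\theta\in\Theta_\kappa$ and $Q_n\to Q_\infty$ weak-$*$, and the constraints pass to the limit. For continuous, compactly supported $\psi$, the densities of the images of $\psi\,dx$ under $\theta_n$ converge in $L^1$. Hence $q=Q_\infty\circ\theta$, and Steps 0–3 give $\theta=\theta_\star$.

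**Four classes.** Let $w_1,\dots,w_4$ be the vectors in $\{\pm1\}^3$ whose coordinates have product $1$, and put $z_j(x)=\langle w_j,x\rangle$. Set $S=\{j\}$ if $\operatorname{sign}x=w_j$, and let $S$ omit only $j$ if $\operatorname{sign}x=-w_j$. Label permutations act on $x$ by signed coordinate permutations, so this rule is label-blind. It always keeps the most probable label and omits the least probable one. Multiplying $x_1$ by $4$ inside $z$ leaves $S$ unchanged, but changes the Bayes label near $(-1,-2,-3)$. ∎

### A.3 Proof of Theorem 3

We use the following observation twice.

**(W)** *Let $\theta,\theta'$ be affine maps into $V$, with $\theta$ onto. If $\theta_i'-\theta_j'$ vanishes on a nonempty relatively open part of $\{\theta_i=\theta_j\}$ for all $i\ne j$, then $\theta'=\lambda\theta$.*

Indeed, $\theta'_i-\theta'_j=\lambda_{ij}(\theta_i-\theta_j)$. Summing around triangles of labels shows that all the $\lambda_{ij}$ agree.

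**The kernel.** Let $O_{ij}\subset V$ be the open set where $k-1$ of the other coordinates exceed both $y_i$ and $y_j$, and the rest lie below both. Let $\chi$ be smooth, compactly supported in $O_{ij}$ and invariant under $(ij)$. Then $\int\chi\,(Q_i-Q_j)=0$ for every equivariant $Q$.

On $O_{ij}$ we have $T_i-T_j=\operatorname{sign}(y_i-y_j)$. The derivative at $\Delta=0$ of $\int\chi(y)(T_i-T_j)(y+\Delta(y))\,dy$ is therefore the functional
$$\Delta\mapsto\sqrt2\int_{\{y_i=y_j\}}\chi\,(\Delta_i-\Delta_j).$$
By (W), the common kernel of these functionals is $\mathbb R\,\mathrm{Id}$. Each coordinate of $\Pi$ is thus a finite linear combination of them. The same combinations of the functions $\chi\,(\mathbf e_i-\mathbf e_j)^\top$ define a kernel $\Phi$ satisfying (1).

We claim that for every $\Delta\in\mathcal A$,
$$\|M_Q(\Delta)-\Pi\Delta\|\le C\big(\tau\|\Delta\|+\|\Delta\|^2\big). \tag{5}$$
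For $\|\Delta\|\ge1/2$, this holds because $M_Q$ is bounded. Otherwise, a change of variables gives $M_Q(\Delta)=\int\Phi_\Delta Q$, where $\Phi_\Delta$ is smooth in $\Delta$ and supported in a fixed ball. Since $M_Q(0)=M_T(0)=0$,
$$M_Q(\Delta)=M_T(\Delta)+\int(\Phi_\Delta-\Phi)(Q-T).$$
The first term is $\Pi\Delta+O(\|\Delta\|^2)$. Under $\gamma$, the density of $\theta_\star(X)$ is bounded below on the fixed ball. So (A) bounds the second term by $C\tau\|\Delta\|$, proving (5).

**The expected update.** Let $e=\|\theta-\theta_\star\|\le\bar e\le1/(2\kappa)$. Use coordinates $x=U^+(y-a)+g$, where $U^+$ is the pseudoinverse, $y=\theta(x)$ and $g=Px$. In these coordinates $w\hat p\,dx=dy\,\nu(g)\,dg$.

Call $\{y\in\operatorname{supp}\Phi,\ |g|^2\le4d\}$ the *window*. On it $|x-g|\le C$. So the window lies in $B$ for large $\rho$, and $w\hat p\le C\gamma$ there. By Markov's inequality, the conditioning event of $\nu$ has probability at least $3/4$, and
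$$1\ge s\ge\mathbb P(\chi^2_{d-m+2}\le4d)\ge1/2 .$$
The coordinates of $g/\sqrt s$ are orthonormal in $L^2(\nu)$. Bessel's inequality therefore gives, for every $\mathcal A$-valued function $H$,
$$\|\mathbb E_\nu\mathcal L_gH(g)\|\le C\big(\mathbb E_\nu\|H(g)\|^2\big)^{1/2}. \tag{6}$$

Let $D$ be one summand in (2). Then
$$\mathbb ED=\mathbb E_\nu\mathcal L_g\int\Phi(y)\,(pq/\hat p)(x)\,dy .$$
By (6) and Cauchy–Schwarz, replacing $pq/\hat p$ by $Q\circ\theta_\star$ changes this by at most $C\zeta$.

Write $\theta_\star-\theta=\Delta\circ\theta+W$, where $W=(U_\star-U)P$ and $\Delta\in\mathcal A$. Then $\|\Delta\|+\|W\|_F\le Ce$. After the replacement, the inner integral is $M_Q(\Delta+Wg)$, with $Wg$ regarded as a constant map. We have $\mathbb E_\nu|Wg|^4\le4\|W\|_F^4$. With $\lambda=\operatorname{tr}\bar\Delta/m$, we also have
$$\mathbb E_\nu\mathcal L_g\Pi(\Delta+Wg)=\Delta\circ\theta-\lambda\theta+W=\theta_\star-\theta-\lambda\theta .$$
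Since $|\lambda|\le Ce$, inequalities (5) and (6) yield
$$\|\theta+\mathbb ED-(1-\lambda)\theta_\star\|\le C(\tau e+e^2+\zeta). \tag{7}$$

**Sampling error.** We use Lemma 2 of Smale and Zhou (2007). For i.i.d. vectors in a Hilbert space with $\|D\|\le M$ and $\mathbb E\|D\|^2\le v$, with probability at least $1-\delta$ the empirical mean deviates from $\mathbb ED$ by at most
$$2M\log(2/\delta)/n+\sqrt{2v\log(2/\delta)/n}. \tag{8}$$
On the window $w\le Cl$, so we may take $M=Cl\sqrt d$. Since $p\le2\hat p$, the integral of $wp$ over the window is at most $C$, so we may take $v=Cld$. Thus (8) is at most $C\omega$ when $\omega\le1$. For $\omega>1$ the theorem is trivial.

Choose $\bar e$ so that $|\lambda|\le1/2$. Normalization then gives $\|\theta^+-\theta_\star\|\le4\|\tilde\theta-(1-\lambda)\theta_\star\|$. Combining this with (7) and taking $\tau$ and $\bar e$ small proves the theorem. ∎

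### A.4 Proof of Theorem 4

Write $\omega=\omega(n,\delta)$. The error is at most $2$, so we may assume that $\omega\le c_1$ and that $\zeta$ is below a small constant. Give batch $r$ the failure probability $\delta_r=\delta2^{r-R-1}$. For small $c_1$, all batches are nonempty and
$$\omega_r:=\omega(n_r,\delta_r)\le3\cdot2^{R-r}\omega\le3c_1 .$$

**Warm-up.** On $V$, the sum of the $k$ largest coordinates is comparable to the Euclidean norm. Equivalence of Gaussian moments then gives $\|\theta\|/C\le F(\theta)\le C\|\theta\|$.

Let $J(\theta)=\mathbb E_\gamma\langle\theta(X),T(\theta_\star(X))\rangle$, so that $J\le F$. Suppose $F(\theta)\le1$ and $J(\theta)=1$. Then $T(\theta_\star(x))$ marks $k$ largest coordinates of $\theta(x)$ for almost every $x$. Inside $\theta_\star^{-1}(O_{ij})$, the function $\theta_i-\theta_j$ is thus nonnegative on one side of $\{\theta_{\star i}=\theta_{\star j}\}$ and nonpositive on the other. By (W), $\theta=\theta_\star/F(\theta_\star)$.

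The pair $(\theta,\theta_\star)$ involves at most $2m$ directions of $\mathbb R^d$. By rotation invariance of $\gamma$, it can be represented in dimension $2m$. There the set $\{F\le1\}\times\Theta_\kappa$ is compact, and $J$ is jointly continuous on it. So there is $c_2>0$, independent of $d$, such that
$$F(\theta)\le1\ \text{ and }\ J(\theta)\ge1-c_2\quad\Longrightarrow\quad\big\|\theta/\|\theta\|-\theta_\star\big\|\le\bar e .$$

We have $\gamma(B^c)\le\rho^{-2}$, so Cauchy–Schwarz gives $\|\mathbb E\hat J-J\|\le C(\tau+\zeta+1/\rho)$ in the dual norm. The summands of $\hat J$ have norm at most $Cl\rho\sqrt d$ and second moment at most $Cld$. By (8), $\|\hat J-\mathbb E\hat J\|\le C\rho\,\omega_0$ with probability at least $1-\delta_0$. The solution of (3) therefore satisfies
$$J\ge1-C(\tau+\zeta+1/\rho+\rho\,\omega_0).$$
Choose $\tau$ small, then $\rho$ large, then $c_1$ small. The warm-up now ends within $\bar e$ of $\theta_\star$.

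**Iteration.** Each batch is independent of the current map. Since $c_1$ and $\zeta$ are small, Theorem 3 keeps every iterate within $\bar e$ of $\theta_\star$. With probability at least $1-\sum_r\delta_r\ge1-\delta$,
$$\|\hat\theta-\theta_\star\|\le4^{-R}\bar e+C\sum_{i=0}^{R-1}4^{-i}\big(3\cdot2^i\omega+\zeta\big)\le C(\omega+\zeta),$$
where the last step uses $2^{-R}\le2\omega/c_1$. ∎

### A.5 Proof of Proposition 5 and Details of Condition (L)

**Part 1.** Let $X$ be a standard Gaussian scalar and put $\beta=\frac12\log(t-1)$. Set $S=\{1\}$ for $x>\beta$, $S=\{2\}$ for $x<-\beta$, and $S=\{1,2\}$ otherwise.

Both affine logit differences $x\pm\beta$ are compatible with these data. Both satisfy (F), because the smaller posterior probability is at least $1/(1+e^{2\beta})=1/t$ on $[-\beta,\beta]$. Their Bayes classifiers disagree throughout $(-\beta,\beta)$.

Next, take as logit difference any increasing homeomorphism that fixes $\pm\beta$. The same data now come from a label-blind annotator satisfying (F), and the Bayes boundary can lie anywhere in $(-\beta,\beta)$.

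**Part 2.** Let $p$ be the mixture of $N(0,I)$ and $N(0,I/l)$ with weights $1/l$ and $1-1/l$. Then $\mathbb EXX^\top\preceq2I/l$. For a unit vector $v$, put $\theta_\star(x)=\langle v,x\rangle(1,-1)/\sqrt2$. Let $S=\{h^\star\}$ with probability $u^2$, and $S=\{1,2\}$ otherwise. This annotator is label-blind. It satisfies (F) with $t=4$, since $1-u^2=4\eta_1\eta_2$.

Here $u=|\tanh((z_1-z_2)/2)|$. The vector of square roots of the three set probabilities is therefore $\frac12$-Lipschitz in $z_1-z_2$. So the squared Hellinger distance between parameters $v$ and $v'$ is at most $\Lambda^2|v-v'|^2/l$.

Take $v=(\sqrt{1-(d-1)h^2},\pm h,\dots,\pm h)$ with $h^2=l/(8\Lambda^2n)$. Neighboring sign patterns have $n$-sample squared Hellinger distance at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator then gets a constant fraction of the signs wrong in expectation, for some pattern. Each wrong sign contributes at least $h^2$ to the squared error. ∎

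**The conditional version of (L).** Suppose instead that the error in coordinate $j$ is bounded by $\alpha F_j+\epsilon/6$, where
$$F_j=\mathbb P\big(h^\star(X)\ne j\mid j\in S',\,u(X)\ge u(x)\big),$$
with no constraint when the conditioning event is null.

Take $c=4$ and $x=(u,s)$, with $u$ uniform on $[0,1]$ and $s$ an independent fair sign. For $u>\alpha/2$, let $\eta_1=1-\eta_2=(1+su)/2$ and $S=\{h^\star\}$. For $u\le\alpha/2$, let $S=\{3,4\}$ and consider the two posteriors $\eta^\pm_3=1-\eta^\pm_4=(1\pm su)/2$. Both satisfy (M), and (F) with $t=4$.

Fix a purification and a level $v<\alpha/2$. Let $a_j$ and $b_j$ be the probabilities that $j\in S'$ given $v\le u\le\alpha/2$ and $s=1$ or $s=-1$, respectively. Then $a_3+a_4\ge1$ and $b_3+b_4\ge1$. Whenever the terms are defined, $F_j^++F_j^-=1$ for $j=3,4$, and
$$F_3^++F_4^-=\frac{b_3}{a_3+b_3}+\frac{b_4}{a_4+b_4}\ge\frac12 .$$
Likewise $F_4^++F_3^-\ge1/2$. The smallest tolerances for labels $3,4$ in the two models therefore sum to at least $\alpha/2\ge v$. At margin $v$, some point between $\eta^+$ and $\eta^-$ meets both constraints.

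Let the learner return this point, and let it be exact where $u>\alpha/2$, so that (I) holds as well. The two models are then indistinguishable, and their Bayes classifiers disagree on mass $\alpha/2$. Every procedure has expected disagreement at least $\alpha/4$ in one of them, however small $\epsilon$ is.
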